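# Optimal Complexity of Compositional Bilevel Optimization with Short Inner Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-reweighted adversarial training leads to compositional bilevel optimization (CBO), in which a nonlinear function is applied to an average of $M$ terms and each term has its own strongly convex inner problem. The guarantee of Sow et al. (2023) reaches $\mathbb E\|\nabla F\|^2\le\varepsilon^2$ with $O(\varepsilon^{-8})$ samples and $O(\log(1/\varepsilon))$ inner steps per sample. Under the same assumptions, we reduce the total expected oracle cost, inner steps included, to $O(\min\{\sqrt M\varepsilon^{-2},\varepsilon^{-3}\})$. This bound has no logarithmic factor and is optimal. For $M\ge\kappa^2$ and small $\varepsilon$, we also determine the joint dependence on the inner condition number $\kappa$ and the outer curvature. At unit curvature, every randomized algorithm needs $\Omega(\min\{\kappa^{7/2}\sqrt M\varepsilon^{-2},\kappa^{9/2}\varepsilon^{-3}\})$ derivative calls. Our method matches this up to a constant when $M\le\kappa^2/\varepsilon^2$, and up to one logarithm otherwise. Its number of samples is optimal up to a constant in both cases.

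## 1 Introduction

Adversarial training fits a model to perturbed data, with a separate attack computed for each example (Madry et al., 2018). Sow et al. (2023) also let an adversary reweight the examples. Eliminating the weights leaves a nonlinear function of an average of attacked losses. They call this problem compositional bilevel optimization and solve it by compositional implicit differentiation (CID).

Their main theorem bounds the mean squared gradient after $T$ iterations by $O(T^{-1/2}+(1-\alpha\mu)^K)$, using batches of order $T$ and $K$ inner steps per sample. Accuracy $\varepsilon^2$ therefore costs $O(\varepsilon^{-8})$ samples with $K=O(\kappa\log(1/\varepsilon))$. Variance reduction lowers the number of samples, but it does not shorten the inner loops. An example is revisited only after many outer steps, so its old inner solution is far less accurate than a recursive estimator requires. This raises a first question.

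*Must the inner work per sample grow as the target accuracy improves?*

Rates in $\varepsilon$ alone also hide two large quantities. Weakly regularized attacks make the inner problems ill conditioned, and sharp reweighting makes the outer function strongly curved. Separate lower bounds for finite sums and for bilevel problems do not show how these difficulties combine.

*What is the joint cost of the number of examples, the inner conditioning and the outer curvature?*

### 1.1 Our Contributions

**(Short inner loops)** We propose multiscale implicit differentiation (MID). Most of its samples estimate changes over long distances, for which coarse inner solutions suffice. When $M\le\kappa^2/\varepsilon^2$, it averages $O(\sqrt\kappa)$ derivative calls per sample. For larger $M$, the average remains bounded independently of $M$ and $\varepsilon$ if the inner solutions stay bounded, as in the analysis of CID.

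**(Matching lower bounds)** We prove lower bounds on samples and on derivative calls for arbitrary randomized algorithms. They show that the costs of sampling and of solving inner problems multiply.

**(The price of composition)** The optimal complexity is not always proportional to the smoothness constant of the total objective. Under large outer curvature, it passes through four regimes as $M$ grows, one of which scales as $M^{3/4}\varepsilon^{-3/2}$.

### 1.2 Related Work

**Stochastic compositional optimization.** CID builds on the tracking method of Wang et al. (2017). Zhang and Xiao (2019) obtain $O(\min\{\sqrt M\varepsilon^{-2},\varepsilon^{-3}\})$ samples for single-level compositions using SARAH/SPIDER estimators (Nguyen et al., 2017; Fang et al., 2018). Combining their method with accurate inner solves is the strongest baseline we know for CBO. Zhang and Xiao (2022) use a Jacobian correction to obtain an $M^{4/5}$ rate for nonsmooth convex outer functions, and we borrow that correction. An $M^{3/4}$ dependence also occurs in finite-sum minimax optimization (Zhang et al., 2021).

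**Bilevel optimization.** With one shared inner problem, warm starts remove logarithmic factors (Arbel and Mairal, 2022), and square-root finite-sum rates are known (Dagréou et al., 2024). Zhou and Niu (2026) obtain $\widetilde O(M+\sqrt M\kappa^{7/2}\varepsilon^{-2})$ gradient calls in that setting. Chen et al. (2023) allow nested outer compositions and obtain $\widetilde O(\varepsilon^{-4})$. Hu et al. (2023) obtain the latter rate with one noisy inner problem per context, using randomized truncation.

**Estimation techniques.** MID uses nested and dyadic variance reduction (Zhou et al., 2018; Arora et al., 2023), unbiased truncation (Rhee and Glynn, 2015), and adjoint correction of function values (Pierce and Giles, 2000). Our contribution on this side is to tie the inner accuracy to the scale of each sampled difference.

**Lower bounds.** Sequentially hidden directions are due to Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023), among others. Peng et al. (2026) prove the $\sqrt M\varepsilon^{-2}$ bound for individually smooth sums by spreading each direction over the components. Chen et al. (2026) amplify the outer variable and nest an inner chain to prove $\Omega(\kappa^{5/2}\varepsilon^{-2})$ for deterministic bilevel methods. Our construction builds on both ideas. Pan and Yang (2026) obtain sharp powers of $\kappa$ in the different model of noisy inner gradients.

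## 2 Preliminary on CBO

**The problem.** We minimize over $\theta\in\mathbb R^d$ the function
$$
F(\theta)=f(G(\theta)),\qquad G=\frac1M\sum_{i=1}^MG_i,
$$
where
$$
G_i(\theta)=g_i(\theta,\delta_i^*(\theta))\in\mathbb R^m,\qquad 
\delta_i^*(\theta)=\arg\min_{\delta\in\mathcal V_i}h_i(\theta,\delta).
$$
Each $\mathcal V_i\subseteq\mathbb R^p$ is closed and convex and contains $0$. The minimizers are interior, so that implicit differentiation applies. Let $J_i$ and $J$ be the Jacobians of $G_i$ and $G$.

Matrices carry the spectral norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, independent of all dimensions.

**Assumption 1.** The function $f$ is $1$-Lipschitz and $\nabla f$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Each $g_i$, its Jacobian, and $\nabla h_i$ are $1$-Lipschitz.

**Assumption 2.** Each $h_i(\theta,\cdot)$ is $1/\kappa$-strongly convex. The derivatives $\nabla_\theta\nabla_\delta h_i$ and $\nabla^2_\delta h_i$ are $1$-Lipschitz.

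**Assumption 3.** For all $\theta$, we have $\frac1M\sum_i\|G_i(\theta)-G(\theta)\|^2\le1$. Moreover, $F(0)-\inf F\le\Delta$ and $\|\delta_i^*(0)\|\le D$, with $D\ge1$.

These are the assumptions of Sow et al. in normalized form, with the variance bound required only at the inner solutions. In their notation, put $a=\max\{C_g,L_g,\sigma_g\}$ and $a'=\max\{L_h,L_{\theta\delta},L_{\delta\delta}\}$. Replacing $g_i,h_i,f$ by $g_i/a$, $h_i/a'$, $f(a\,\cdot)/(aC_f)$ only rescales $F$, and gives $\kappa=a'/\mu$ and $\Lambda=\max\{1,aL_f/C_f\}$.

Their rate also treats the distance from the inner initialization to all inner solutions along the trajectory as a constant. We write $\bar D\in[1,\infty]$ for any known bound on $\|\delta_i^*(\theta_t)\|$ along the iterates. It need not be finite.

**Oracles.** The function $f$ is known. We count two kinds of access to the examples.

- A *sample call* at $(i,\theta)$ returns $G_i(\theta)$ and $J_i(\theta)$.
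- A *derivative call* at $(i,\theta,\delta,V)$, with $V\in\mathbb R^{p\times m}$, returns $g_i$, $h_i$, their first derivatives, and the products $\nabla_\delta^2h_iV$ and $\nabla_\theta\nabla_\delta h_iV$.

In adversarial training $m=1$, so the latter are ordinary Hessian–vector products.

## 3 Proposed Framework for CBO

### 3.1 Unbiased Evaluations from Coarse Inner Solutions

Define
$$
\mathcal L_i(\theta,\delta,V)=g_i(\theta,\delta)-V^\top\nabla_\delta h_i(\theta,\delta).
$$
A pair $(\delta,V)$ is *$\tau$-accurate* for example $i$ at $\theta$ if
$$
\|\delta-\delta_i^*(\theta)\|\le\kappa\tau,\qquad \|V\|\le2\kappa,\qquad 
\|\partial_\delta\mathcal L_i(\theta,\delta,V)\|\le3\kappa^2\tau .
$$
The pair $(0,0)$ is $D/\kappa$-accurate at $0$ and $\bar D/\kappa$-accurate at every iterate.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) A $\tau$-accurate pair satisfies*
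$$
\|g_i-G_i\|\le\kappa\tau,\qquad \|\mathcal L_i-G_i\|\le5\kappa^3\tau^2,\qquad \|\partial_\theta\mathcal L_i-J_i\|\le9\kappa^3\tau .
$$
*It is $(\tau+\|\theta'-\theta\|)$-accurate at $\theta'$.*

*(b) We have $\|J_i\|\le2\kappa$, and $J_i$ is $12\kappa^3$-Lipschitz. Hence $F$ is $L_F$-smooth with $L_F=12\kappa^3+4\Lambda\kappa^2$.*

*(c) A $\tau$-accurate pair can be made $\tau/2$-accurate with $O(\sqrt\kappa)$ derivative calls.*

*(d) Given a $\tau'$-accurate pair and $\tau>0$, one can compute unbiased estimates $\widehat G_i,\widehat J_i$ with*
$$
\|\widehat G_i-G_i\|_{L^2}\lesssim\min\{\kappa\tau,\kappa^3\tau^2\},\qquad 
\|\widehat J_i-J_i\|_{L^2}\lesssim\kappa^3\tau ,
$$
*using $O(\sqrt\kappa\log(2+\tau'/\tau))$ derivative calls in expectation.*

We call the procedure in (d) an *evaluation at accuracy $\tau$*. A sample call can replace any evaluation.

### 3.2 Multiscale Implicit Differentiation (MID)

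Set
$$
n_0=\min\Big\{M,\Big\lceil\frac{\Lambda^2\kappa^2}{\varepsilon^2}\Big\rceil\Big\},\qquad 
n_1=\min\Big\{M,\Big\lceil\frac{\kappa^2}{\varepsilon^2}\Big\rceil\Big\},\qquad 
\omega=\min\Big\{1,\Big(\frac{\sqrt M\varepsilon}{\Lambda}\Big)^{1/2}\Big\},
$$
and define
$$
\boxed{\ \mathcal N=\frac{\Delta}{\varepsilon^2}\Big(\kappa^3\sqrt{n_1}+\Lambda\kappa^2\omega\sqrt{n_0}\Big).\ }\tag{1}
$$
The step parameters are
$$
r=\frac{\varepsilon}{\kappa^3+\Lambda\kappa^2\omega},\qquad T=\Big\lceil\frac{\Delta}{\varepsilon r}\Big\rceil,\qquad I=\Big\lceil\frac{L_Fr}{\varepsilon}\Big\rceil .
$$
Let $q_0$ be the largest power of two not exceeding $\sqrt{n_0}\,\varepsilon/(\Lambda\kappa^2\omega r)$, and let $q_1$ be the largest one not exceeding $\sqrt{n_1}$. Put $q_2=q_1\lceil M/n_1\rceil$.

MID maintains a value estimate $u^0_t$ and a gradient estimate $u^1_t$. Each is updated from an earlier time $t-k$, where $k$ is a power of two. A larger $k$ gets a larger batch and coarser inner solutions.

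---

**Algorithm 1 (MID).** Set $\theta_0=0$ and store the pair $(0,0)$ for every example. For $t=0,\dots,T-1$:

1. If $q_2\mid t$, refine every stored pair to accuracy $q_2r$ at $\theta_t$.

2. If $q_0\mid t$, choose new matrices $B_i$. If $\omega=1$, take $B_i=0$. Otherwise take $B_i=\partial_\theta\mathcal L_i$ at $\theta_t$ and a $q_0r$-accurate pair. Put $R_i(\theta)=G_i(\theta)-B_i\theta$, and let $B,R$ be the averages over $i$.

3. For $a=0$ and then $a=1$, let $k=\gcd(t,q_a)$ and consider
$$
Y^0_{i,t}=R_i(\theta_t),\qquad Y^1_{i,t}=(J_i(\theta_t)-B_i)^\top\lambda_t,\qquad \lambda_t=\nabla f(u_t^0+B\theta_t).
$$
Draw $\lceil n_a(k/q_a)^{3/2}\rceil$ independent uniform indices. If $k=q_a$ and $n_a=M$, use every index once instead. With hats denoting independent evaluations at accuracy $kr$, set
$$
u_t^a=\begin{cases}\operatorname{mean}_i\widehat Y^a_{i,t},&k=q_a,\\ u^a_{t-k}+\operatorname{mean}_i\big(\widehat Y^a_{i,t}-\widehat Y^a_{i,t-k}\big),&k<q_a.\end{cases}
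$$

4. Let $d_t(\theta)=u_t^1+B^\top\nabla f(u_t^0+B\theta)$. Starting at $\theta_t$, take $I$ steps
$$
\theta\leftarrow\theta-\frac rI\,\frac{d_t(\theta)}{\|d_t(\theta)\|},
$$
staying in place if $d_t(\theta)=0$. Call the endpoint $\theta_{t+1}$.

Among the $TI$ points from which steps were taken, keep the $\lceil TI/2\rceil$ with smallest $\|d_t(\theta)\|$. Return a uniformly random one, $\hat\theta$.

---

Steps 2 and 3 start from copies of the stored pairs. Accuracies are tracked through the bounds of Proposition 1 and never need to be tested. The *cold-start variant* omits Step 1 and always starts from $(0,0)$.

### 3.3 Convergence Analysis of MID

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\varepsilon\le\min\{1,\Delta/D\}$. There is an absolute constant $C_0$ such that MID, run with $\varepsilon/C_0$ in place of $\varepsilon$, satisfies*
$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2 .
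$$
*It uses $O(\mathcal N)$ samples. Its expected number of derivative calls is $O(\sqrt\kappa\,\mathcal N\,\Gamma)$, where*
$$
\Gamma=\log\Big(2+\min\Big\{\frac{M\varepsilon^2}{\kappa^2},\ (\kappa+\Lambda)\bar D\Big\}\Big).
$$
*The cold-start variant is used when the second entry is the smaller one.*

The proof is in Appendix B. The factor $\Gamma$ is an absolute constant for $M\le\kappa^2/\varepsilon^2$. For fixed $\bar D$, it is bounded independently of $M$ and $\varepsilon$. One may always take $\bar D=D+O(\kappa\Delta/\varepsilon)$, because the trajectory has length at most $Tr$.

For comparison, the baseline of Section 1.2, with tuned batches and fixed $m$, costs
$$
\widetilde O\big(\sqrt\kappa\,(\kappa^3+\Lambda\kappa^2)\sqrt{n_0}\,\Delta\varepsilon^{-2}\big).
$$
Theorem 1 replaces $n_0$ by $n_1$ in the first term, gains the factor $\omega$ in the second, and replaces the logarithm of the inner precision by $\Gamma$.

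## 4 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let*
$$
\kappa\ge80,\qquad M\ge\kappa^2,\qquad 0<\Delta\le1,\qquad 0<\varepsilon\le c\min\{\Delta,\kappa/\Lambda\}.
$$
*Suppose a randomized algorithm achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$, in all dimensions, on every problem satisfying Assumptions 1–3 with $D=1$. Its worst-case expected cost is $\Omega(\mathcal N)$ if it uses sample calls, and $\Omega(\sqrt\kappa\,\mathcal N)$ if it uses derivative calls.*

The algorithm may choose indices and query points arbitrarily. In the range of Theorem 2, the sample complexity is thus $\Theta(\mathcal N)$. The derivative complexity is $\Theta(\sqrt\kappa\,\mathcal N)$ for $M\le\kappa^2/\varepsilon^2$, and is determined up to $\Gamma$ otherwise.

For $\Lambda=\Delta=1$,
$$
\sqrt\kappa\,\mathcal N\asymp\min\{\kappa^{7/2}\sqrt M\varepsilon^{-2},\ \kappa^{9/2}\varepsilon^{-3}\}.
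$$
For $\Lambda\ge\kappa$ and $\Delta=1$, there are four regimes.

| Number of examples | Order of $\sqrt\kappa\,\mathcal N$ |
|---|---|
| $M\le\kappa^4/(\Lambda\varepsilon)^2$ | $\kappa^{7/2}\sqrt M\,\varepsilon^{-2}$ |
| $\kappa^4/(\Lambda\varepsilon)^2\le M\le\Lambda^2/\varepsilon^2$ | $\kappa^{5/2}\Lambda^{1/2}M^{3/4}\varepsilon^{-3/2}$ |
| $\Lambda^2/\varepsilon^2\le M\le\Lambda^2\kappa^2/\varepsilon^2$ | $\kappa^{5/2}\Lambda\sqrt M\,\varepsilon^{-2}$ |
| $M\ge\Lambda^2\kappa^2/\varepsilon^2$ | $\kappa^{7/2}\Lambda^2\varepsilon^{-3}$ |

When the problem constants are fixed, as in the theorem of Sow et al., no logarithmic gap remains.

**Corollary 1.** *Fix $\kappa,\Lambda,\Delta$ and a finite bound $\bar D$ on all inner solutions. For $M\ge6400$ and sufficiently small $\varepsilon$, the optimal expected number of derivative calls is $\Theta(\min\{\sqrt M\varepsilon^{-2},\varepsilon^{-3}\})$.*

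## 5 Conclusions

CBO can be solved at the optimal rate in $M$ and $\varepsilon$ without inner loops that lengthen on average as $\varepsilon\to0$. Formula (1) gives the joint effect of sampling, conditioning and composition. We have not established optimality in $\kappa$ and $\Lambda$ outside the range of Theorem 2, nor decided whether $\Gamma$ is necessary for very large $M$. The lower bound for the second term of (1) uses a large output dimension $m$, so scalar compositions may admit a better dependence on $\Lambda$.

## References

- M. Arbel, J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
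- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- X. Chen, K. Balasubramanian, S. Ghadimi. Stochastic nested compositional bi-level optimization for robust feature learning. arXiv:2307.05384, 2023.
- M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS, 2024.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
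- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- N. Pierce, M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.
- D. Sow, S. Lin, Z. Wang, Y. Liang. Doubly robust instance-reweighted adversarial training. arXiv:2308.00311, 2023.
- P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.*, 2010.
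- M. Wang, E. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- J. Zhang, L. Xiao. A stochastic composite gradient method with incremental variance reduction. NeurIPS, 2019.
- J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
- Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

# Supplementary Material

- Appendix A proves Proposition 1.
- Appendix B analyzes MID and proves Theorem 1.
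- Appendix C constructs the hard problems and proves Theorem 2 and Corollary 1.

## A Proof of Proposition 1

**(a)** The implicit function theorem gives $\|\partial\delta_i^*\|\le\kappa$. For $\|V\|\le2\kappa$, both partial Jacobians of $\mathcal L_i$ are $3\kappa$-Lipschitz in $(\theta,\delta)$. These two facts prove the assertion about $\theta'$. The bound on $g_i-G_i$ follows from Lipschitz continuity.

For every fixed $V$, we have $G_i(\theta)=\mathcal L_i(\theta,\delta_i^*(\theta),V)$. Taylor's inequality gives
$$
\|\mathcal L_i-G_i\|\le3\kappa^2\tau\cdot\kappa\tau+\tfrac32\kappa(\kappa\tau)^2\le5\kappa^3\tau^2 .
$$
Differentiating the same identity gives $J_i=\partial_\theta\mathcal L_i+\partial_\delta\mathcal L_i\,\partial\delta_i^*$ at $\delta_i^*$. At that point $\|\partial_\delta\mathcal L_i\|\le6\kappa^2\tau$. The Jacobian error is therefore at most $3\kappa^2\tau+6\kappa^3\tau\le9\kappa^3\tau$.

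**(b)** The chain rule gives $\|J_i\|\le1+\kappa$. The pair consisting of $\delta_i^*$ and $V=(\nabla_\delta^2h_i)^{-1}(\partial_\delta g_i)^\top$ is $0$-accurate at $\theta$. Applying (a) to it at $\theta'$ gives
$$
\|J_i(\theta')-J_i(\theta)\|\le(9\kappa^3+3\kappa)\|\theta'-\theta\|.
$$
The value of $L_F$ follows from $\nabla F=J^\top\nabla f(G)$.

**(c)** We use two standard results.

- For a convex $1$-smooth function on a closed convex set, $k$ accelerated projected gradient steps with feasible queries give objective error $O(\|\delta-\delta^*\|^2/k^2)$ (Tseng, 2010).
- For a symmetric matrix with spectrum in $[1/\kappa,1]$, $k$ Chebyshev steps multiply the residual of a linear system by a matrix of norm at most $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$ (Saad, 2003).

By the first result and strong convexity, $O(\sqrt\kappa)$ calls produce $\delta'$ within $\kappa\tau/2$ of $\delta_i^*$. The residual $\partial_\delta\mathcal L_i$ at $\delta'$ has norm at most $7.5\kappa^2\tau$. If this norm exceeds $1$, replace $V$ by $0$, which lowers it to at most $1$.

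Now apply $O(\sqrt\kappa)$ Chebyshev steps to $\nabla^2_\delta h_iV=(\partial_\delta g_i)^\top$ to reduce the residual by a factor of five. The new residual is at most $\min\{1.5\kappa^2\tau,1/5\}$. It follows that $\|V\|\le\kappa(1+1/5)$, so the new pair is $\tau/2$-accurate.

**(d)** Use (c) to reach accuracy $\tau$. Further halvings define pairs of accuracy $2^{-l}\tau$. Let $Y_l$ be any one of the three estimates in (a) at the $l$th pair. Then $\|Y_l-Y\|\le e2^{-l}$, where $Y$ is its target and $e$ is the corresponding bound in (a).

Draw an integer $L\ge0$ with $\Pr(L\ge l)=2^{-l}$, and return
$$
\widehat Y=Y_0+\sum_{l=1}^L2^l(Y_l-Y_{l-1}).
$$
Absolute convergence gives $\mathbb E\widehat Y=Y$. Also $\|\widehat Y-Y\|\le e(1+3L)$, with $\mathbb EL=1$ and $\mathbb EL^2=3$. This proves the error and cost bounds. For the value, use $g_i$ when $\tau\ge\kappa^{-2}$ and $\mathcal L_i$ otherwise. ∎

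## B Convergence Analysis of the MID Algorithm

**Challenge and approach.** A difference over $k=2^{-j}q_a$ steps needs $j$ more halvings than a difference over $q_a$ steps. The batch exponent $3/2$ makes both its variance contribution and the total number of such evaluations proportional to $2^{-j/2}$. The extra inner work is then summable.

We prove $\|\nabla F(\hat\theta)\|_{L^2}\lesssim\varepsilon$ for the parameters of Section 3.2. Replacing $\varepsilon$ by $\varepsilon/C_0$ changes the cost bounds only by constants.

### B.1 Supporting Lemmas

A *period* consists of the iterations from one multiple of $q_0$ up to the next. The matrices $B_i$ are fixed during a period.

**Lemma 1.** *We have $q_1\mid q_0$ and $q_0\le2T$. On the ball of radius $q_0r$ about the first iterate of a period,*
$$
\|J_i-B_i\|\lesssim\kappa\omega,\qquad \|B\|\lesssim\kappa .
$$
*An evaluation at accuracy $kr$, with $k\le q_0$, has value error $O(\kappa\omega kr)$ in $L^2$.*

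*Proof.* Since $n_1\le n_0$ and $\Lambda\kappa^2\omega r\le\varepsilon$, we have $q_1\le q_0$. Both are powers of two.

If $\omega=1$, then $q_0r\le2/\kappa$ and $B_i=0$, and the bounds follow from Proposition 1(b,d).

If $\omega<1$, then $n_0=M$ and $\sqrt M\varepsilon/\Lambda=\omega^2$, so $q_0r\le\omega/\kappa^2$. Proposition 1 gives $\|J_i-B_i\|\le21\kappa^3q_0r\le21\kappa\omega$, and hence $\|B\|\lesssim\kappa$. The value error is $O(\kappa^3k^2r^2)=O(\kappa\omega kr)$.

In both cases $q_0r\le2\le2Tr$. ∎

The ball in Lemma 1 contains every point visited during the period. Define the errors
$$
e_t^0=u_t^0-R(\theta_t),\qquad e_t^1=u_t^1-(J(\theta_t)-B)^\top\lambda_t .
$$

**Lemma 2.** *For every $t$, we have $\|e_t^0\|_{L^2}\lesssim\varepsilon/(\Lambda\kappa)$ and $\|e_t^1\|_{L^2}\lesssim\varepsilon$.*

*Proof.* When $k=\gcd(t,q_a)<q_a$, the difference $e_t^a-e_{t-k}^a$ has mean zero conditional on everything preceding its batch. Repeatedly replacing $t$ by $t-k$ reaches a multiple of $q_a$ through distinct powers of two. Thus $\mathbb E\|e_t^a\|^2$ is the variance of one reset plus at most one increment variance for each $k<q_a$.

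Take $a=0$. By Lemma 1, one sampled difference has $L^2$ norm $O(\kappa\omega kr)$. The variance of its batch mean is at most a constant times
$$
\frac{(\kappa\omega kr)^2}{n_0(k/q_0)^{3/2}}
=\frac{(\kappa\omega q_0r)^2}{n_0}\Big(\frac k{q_0}\Big)^{1/2}
\le\frac{\varepsilon^2}{\Lambda^2\kappa^2}\Big(\frac k{q_0}\Big)^{1/2}.
$$
At a reset, the evaluation noise obeys this bound with $k=q_0$. Sampling noise occurs at a reset only if $n_0<M$. In that case $B_i=0$, and Assumption 3 bounds its variance by $1/n_0\le\varepsilon^2/(\Lambda\kappa)^2$. Summing the geometric series proves the first claim.

Take $a=1$ and $k<q_1$. Then $\gcd(t,q_0)=k$ as well, so $\|u_t^0-u_{t-k}^0\|_{L^2}\lesssim\kappa\omega kr$. Consequently,
$$
\|\lambda_t-\lambda_{t-k}\|_{L^2}\lesssim\Lambda\kappa kr .
$$
Both multipliers have norm at most one and are fixed before the batch is drawn. One sampled difference therefore has $L^2$ norm at most a constant times
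$$
\kappa^3kr+\kappa\omega\cdot\Lambda\kappa kr=k\varepsilon .
$$
Since $q_1^2\le n_1$, the batch variance is $O(\varepsilon^2(k/q_1)^{1/2})$. At a reset, the evaluation variance is $O((\kappa^3q_1r)^2/n_1)=O(\varepsilon^2)$. The sampling variance is zero if $n_1=M$, and $O(\kappa^2/n_1)=O(\varepsilon^2)$ otherwise. Summation proves the second claim. ∎

### B.2 Proof of Theorem 1

**Accuracy.** Let $\|\theta-\theta_t\|\le r$ and put $\lambda=\nabla f(u_t^0+B\theta)$. Then
$$
\begin{aligned}
\nabla F(\theta)-d_t(\theta)={}&J(\theta)^\top\big(\nabla f(G(\theta))-\lambda\big)\\
&+(J(\theta)-B)^\top\lambda-(J(\theta_t)-B)^\top\lambda_t-e_t^1 .
\end{aligned}
$$
The first term is $O(\Lambda\kappa(\|e_t^0\|+\kappa\omega r))$. The following difference is $O(\kappa^3r+\Lambda\kappa^2\omega r)$. Hence, for an absolute constant $C$,
$$
\|\nabla F(\theta)-d_t(\theta)\|\le E_t:=C\big(\Lambda\kappa\|e_t^0\|+\|e_t^1\|+\varepsilon\big).
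$$
Lemma 2 gives $\|E_t\|_{L^2}\lesssim\varepsilon$.

Because $L_Fr/I\le\varepsilon$, each step satisfies
$$
F(\theta^+)\le F(\theta)-\frac rI\big(\|d_t(\theta)\|-E_t-\varepsilon/2\big).
$$
Sum over all steps and use $\Delta/(Tr)\le\varepsilon$. On every run, the average of $\|d_t(\theta)\|$ is at most $\bar E+2\varepsilon$, where $\bar E=T^{-1}\sum_tE_t$. Each retained point has $\|d_t(\theta)\|$ at most twice this average.

At least half of the points are retained, so the iteration $\hat t$ of the output satisfies $\mathbb EE_{\hat t}^2\le\frac2T\sum_t\mathbb EE_t^2$. Therefore
$$
\|\nabla F(\hat\theta)\|_{L^2}\le2\|\bar E\|_{L^2}+4\varepsilon+\|E_{\hat t}\|_{L^2}\lesssim\varepsilon .
$$

**Samples.** The parameter definitions and $n_1\le n_0$ give
$$
Tn_0/q_0+Tn_1/q_1\lesssim\mathcal N.\tag{2}
$$
As $q_a\le2T$, at most $3\cdot2^jT/q_a$ iterations have $\gcd(t,q_a)=2^{-j}q_a$. Apart from rounding, they use $O(2^{-j/2}Tn_a/q_a)$ evaluations.

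For $a=1$, rounding at most doubles a batch, since $2^j\le\sqrt{n_1}$. For $a=0$, it adds at most one index per iteration, at an accuracy no finer than that of the $a=1$ batch. We charge this index to that batch. Step 2 needs calls only when $n_0=M$, and then obeys the same cost bound as a reset of $u^0$. Summing over $j$ gives $O(\mathcal N)$ samples.

**Derivative calls with stored pairs.** At $t=0$, Step 1 needs at most $2D/(q_2r)\le2T/q_2$ halvings per example. Each later execution needs one halving per example. The total is at most $3MT/q_2\le3Tn_1/q_1\lesssim\mathcal N$ halvings.

The stored pairs are $2q_2r$-accurate at $\theta_t$ and $(2q_2+k)r$-accurate at $\theta_{t-k}$. An evaluation with $k=2^{-j}q_a$ therefore has expected cost
$$
O\big(\sqrt\kappa\,[\,j+\log(2+M/n_1)\,]\big).
$$
Since $\sum_j(1+j)2^{-j/2}<\infty$, equation (2) bounds the total by $O(\sqrt\kappa\,\mathcal N\log(2+M\varepsilon^2/\kappa^2))$.

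**Derivative calls with cold starts.** This variant is used only when $M>\kappa^2/\varepsilon^2$. Then $q_1r\gtrsim1/(\kappa(\kappa+\Lambda))$. Starting from accuracy $\bar D/\kappa$, an evaluation at level $j$ has expected cost
$$
O\big(\sqrt\kappa\,[\,j+\log(2+(\kappa+\Lambda)\bar D)\,]\big).
$$
The same summation completes the proof. ∎

## C Proof of the Lower Bounds

**Challenge and approach.** The hard problem has $S$ stages and $n$ groups of examples. To finish a stage, an algorithm must learn a hidden vector from a constant fraction of the groups. Each group reveals its vector only after the result of the previous stage has passed through $\Theta(\sqrt\kappa)$ unknown rotations. Inner work therefore cannot be done in advance or shared among groups.

### C.1 The Outer Function

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
\nu(v)=\sqrt{1+\|v\|^2},\qquad \rho(v)=v/\nu(v),\qquad \zeta(v)=\phi(2-\|v\|^2).
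$$
The first three derivatives of $\rho$ and $\zeta$ have dimension-free bounds. In particular, $\partial\rho=(\mathrm{Id}-\rho\rho^\top)/\nu$ has norm at most one.

Let $X=(\xi,x)$, where $\xi$ has blocks $\xi_{s,k}\in\mathbb R^{d_1}$ and $x$ has blocks $x_s\in\mathbb R^{d_2}$, for $s\le S$ and $k\le n$. Let $z_{s,k}$ be a unit vector supported on block $(s,k)$, and let $b_s\in\mathbb R^{d_2}$ be a unit vector. The vectors $w_s=n^{-1/2}\sum_kz_{s,k}$ are orthonormal.

For $\ell\ge2$, set $\alpha_0=\pi/2$ and
$$
\begin{aligned}
a_s&=\langle b_s,x_s\rangle-\tfrac12\|x_s\|,&\alpha_s&=\tfrac\pi2\,\phi(a_s/\ell-1),\\
\beta_s&=\phi\big(20\langle w_s,\rho(\xi)\rangle-15\big),&t_s&=\langle b_s,x_s\rangle-\tfrac12\nu(x_s)+2\beta_s,\\
\Theta_s(x)&=\sin^2\alpha_{s-1}\prod_{j=s}^S\cos^2\alpha_j,\qquad&\psi(t)&=\int_0^t\phi(u)\phi(4\ell-u)\,du .
\end{aligned}
$$
Thus $0\le\psi\le4\ell$, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,4\ell-1]$. With $K_0=100(1+40\|\phi'\|_\infty)$, define
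$$
U=\frac{K_0}{10}\nu(\xi)+\sum_s\Big(\frac14\nu(x_s)-\psi(t_s)\Big),\qquad 
P=\Big\langle\rho(\xi),\sum_s\Theta_sw_s\Big\rangle,\qquad F_0=U-K_0P .
$$

**Lemma 3.** *There is an absolute constant $\ell_0\ge2K_0$ such that, for $\ell\ge\ell_0$:*

*(a) $\|\nabla U\|\lesssim\sqrt S$ and $\|\nabla^2U\|\lesssim1$.*

*(b) $\sum_s\Theta_s\le1$, and the first three derivatives of $v\mapsto\Theta(\ell v)$ are bounded by absolute constants.*

*(c) $F_0(0)-\inf F_0\le5\ell S$.*

*(d) $\|\nabla F_0(X)\|\ge1/16$ whenever $a_S\le\ell$.*

*Proof.* (a) The closed sets $\{\langle w_s,\rho(\xi)\rangle\ge3/4\}$ are disjoint. Near any point, at most one $t_s$ therefore depends on $\xi$. The summands indexed by $s$ then use disjoint variables, and each has bounded first and second derivatives.

(b) Regard $\Theta$ as an entire function of $\alpha\in\mathbb C^S$. We have $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)\ge1$. Induction on $S$ gives
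$$
\sum_s|\Theta_s|\le\prod_j\cosh(2\operatorname{Im}\alpha_j)\le e^{2\|\operatorname{Im}\alpha\|^2}.
$$
For real $\alpha$, this is the first assertion. Cauchy's estimate bounds the $j$th derivative along a real unit direction by $j!\,e^2$, and polarization bounds the mixed derivatives.

The coordinates of $v\mapsto\alpha(\ell v)$ use disjoint blocks. Each is nonconstant only where $\|v_s\|\ge2$, so this map also has bounded derivatives of orders one to three. The chain rule proves (b).

(c) Since $\nu\ge\nu(0)$, $0\le\psi\le4\ell$ and $|P|\le1$, the gap is at most $4\ell S+2K_0$.

(d) We will use
$$
\nabla_{x_s}U=\Big(\frac14+\frac{\psi'(t_s)}2\Big)\rho(x_s)-\psi'(t_s)b_s,\qquad 
a_s-\frac12\le t_s-2\beta_s\le a_s.\tag{3}
$$
This gradient has norm at least $1/4$ when $\psi'(t_s)=1$. By (b), we can choose $\ell_0$ so that $K_0\|\nabla_xP\|\le1/8$. If some $a_j$ lies in $(\ell,2\ell)$, then $\psi'(t_j)=1$, and $\|\nabla F_0\|\ge1/8$.

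Otherwise, every $\alpha_j$ equals $0$ or $\pi/2$ and has zero derivative. Let $s-1$ be the last index with $\alpha_{s-1}=\pi/2$. Then $s\le S$, $a_s\le\ell$, $\Theta$ is the $s$th coordinate vector, and $\nabla_xP=0$. Put $u=\langle w_s,\rho(\xi)\rangle$.

Suppose first that $u\le4/5$. We have
$$
\nabla_\xi F_0=K_0v-2\sum_j\psi'(t_j)\nabla\beta_j,\qquad v=\frac{\rho(\xi)}{10}-\frac{w_s-u\rho(\xi)}{\nu(\xi)} .
$$
If $\nu(\xi)\le4$, then
$$
-\langle v,w_s\rangle\ge(1-u^2)/4-u/10\ge1/100,
$$
by concavity on $[-1,4/5]$. If $\nu(\xi)>4$, then
$$
\langle v,\rho(\xi)\rangle=(1-\nu^{-2})/10-u\nu^{-3}\ge1/100 .
$$
At most one $\nabla\beta_j$ is nonzero. Hence $\|\nabla_\xi F_0\|\ge K_0/100-40\|\phi'\|_\infty=1$.

Suppose finally that $u>4/5$, so $\beta_s=1$. If $t_s\ge1$, then $\psi'(t_s)=1$ and (3) applies. If $t_s<1$, then $a_s<-1/2$. This forces $\|x_s\|\ge1/3$ and an angle greater than $\pi/3$ between $x_s$ and $b_s$. Equation (3) gives
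$$
\|\nabla_{x_s}F_0\|\ge\frac14\cdot\frac1{\sqrt{10}}\cdot\frac{\sqrt3}2>\frac1{16}.\qquad\blacksquare
$$

### C.2 The Inner Problems

Put $N=\lfloor\sqrt{\kappa/80}\rfloor$ and $\gamma=N^{-2}$, so that $80/\kappa\le\gamma\le320/\kappa$. Partition the examples into $n\le M$ groups of nearly equal sizes $M_k$. Given $A>0$, put $A_i=AM/(nM_k)\le2A$ for $i$ in group $k$.

We use two kinds of signal:
$$
\text{scalar: }\ \Psi_k=\Big\langle\rho(\xi),\sum_s\Theta_sz_{s,k}\Big\rangle\ \text{ with }\ell=\ell_0;\qquad 
\text{vector: }\ \Psi_k=\sum_s\Theta_sz_{s,k}\ \text{ with }\ell\ge\ell_0 .
$$
In both cases $\|\Psi_k\|\le1$, and $v\mapsto\Psi_k(\ell v)$ has bounded derivatives up to order three.

Take orthogonal $d_2\times d_2$ matrices $O_{s,k,j}$ for $j\le N$. Let $O_{k,j}$ be block diagonal with these blocks, and put $O_k=O_{k,N}\cdots O_{k,1}$. The unconstrained inner variable is
$$
\delta=(y,\chi_1,\dots,\chi_{N-1},y',Z).
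$$
Here $\theta$ and $y=(y_\xi,y_x)$ have the shape of $X$, the vectors $\chi_j$ and $y'$ have the shape of $x$, and $Z$ has the shape of $\Psi_k$. Write $\chi_0=y_x/\sqrt N$ and $\chi_N=y'/\sqrt N$. For a scale $\sigma>0$, put $\varsigma=\ell\sigma$ and define
$$
\begin{aligned}
8h_i={}&\frac\gamma2\|y\|^2-\langle\theta,y\rangle+\frac12\sum_{j=1}^N\|\chi_j-O_{k,j}\chi_{j-1}\|^2\\
&+\frac\gamma2\Big\|Z-A_i\,\zeta(Z/\varsigma)\,\Psi_k\big(y_\xi/\sigma,\ O_k^\top y'/\sigma\big)\Big\|^2 .
\end{aligned}\tag{4}
$$

**Lemma 4.** *For every sufficiently small absolute constant $c_1$, the condition*
$$
A\le c_1\min\{1,\varsigma,\varsigma^2/\gamma\}\tag{5}
$$
*implies that $h_i$ satisfies Assumptions 1 and 2. Its minimizer has*
$$
y=\theta/\gamma,\qquad Z=A_i\Psi_k(\theta/(\gamma\sigma)),
$$
*and $\|\delta_i^*(0)\|\le1$.*

*Proof.* The last term of (4) equals $\frac\gamma2\|Z\|^2+\gamma A_i\varsigma W(\delta/\varsigma)$, where
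$$
W(v)=-\zeta(v_Z)\langle v_Z,\Psi_k\rangle+\frac{A_i}{2\varsigma}\zeta(v_Z)^2\|\Psi_k\|^2 .
$$
The argument of $\Psi_k$ is $\ell$ times a rotated coordinate projection of $v$, and $\zeta$ has bounded support. Thus $W$ has bounded derivatives up to order three. Its contribution to the Hessian of (4) is $O(\gamma A/\varsigma)$, and its contribution to the third derivative is $O(\gamma A/\varsigma^2)$. For small $c_1$, these are at most $\gamma/10$ and $1$.

The rest of (4) is quadratic, with Hessian norm at most $6$. Let $E=\sum_j\|\chi_j-O_{k,j}\chi_{j-1}\|^2$. Telescoping gives $\|\chi_j\|^2\le2\|y\|^2/N+2NE$. Hence
$$
\|\delta\|^2\le5\|y\|^2+4N^2E+\|Z\|^2\le\frac5\gamma\big(\gamma\|y\|^2+E+\gamma\|Z\|^2\big).
$$
The quadratic part is therefore $\gamma/5$-strongly convex in $\delta$. So $h_i$ has strong convexity at least $\gamma/80\ge1/\kappa$, and the smoothness bounds hold.

The stated $y$ and $Z$, together with $\chi_j=O_{k,j}\chi_{j-1}$, minimize $\frac\gamma2\|y\|^2-\langle\theta,y\rangle$ and make all other squares vanish. Here $\zeta(Z/\varsigma)=1$ because $A_i\le\varsigma$. At $\theta=0$, only $Z$ can be nonzero, and $\|Z\|\le2A\le1$. ∎

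Let $\mathcal N_1$ and $\mathcal N_0$ be the terms of (1) involving $n_1$ and $n_0$, respectively.

**Lemma 5.** *Under the hypotheses of Theorem 2, one can choose the parameters and the functions $g_i,f$ so that Assumptions 1–3 hold, $S\ge2$, $nS\gtrsim\mathcal N$, and*
$$
\nabla F(\theta)=32\varepsilon\,\nabla F_0(\theta/(\gamma\sigma)).\tag{6}
$$
*The parameters do not depend on $d_1,d_2$, and $f$ does not depend on the hidden vectors or rotations.*

*Proof.* Put $\eta=32\varepsilon\gamma$ and $S=\lfloor\Delta/(5\eta\varsigma)\rfloor$. We give two constructions. We fix $c_1$ sufficiently small first, and then the constant $c$ of Theorem 2.

*Scalar signal.* Choose
$$
n=\min\Big\{M,\Big\lfloor\Big(\frac{c_1}{2K_0\eta}\Big)^2\Big\rfloor\Big\},\qquad 
\sigma=\frac{2K_0\sqrt n\,\eta\gamma}{c_1},\qquad A=2K_0\sqrt n\,\eta\sigma,
$$
$$
g_i=\eta\sigma U(y/\sigma)-Z/2,\qquad f(u)=u .
$$
Then $n\asymp n_1$, $\sigma\le\gamma$ and $A=c_1\sigma^2/\gamma$, which proves (5). Since $M\ge\kappa^2$ and $\varepsilon$ is small, $\sqrt n\,\gamma\ge1$. Thus $\eta/\sigma\le c_1$.

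*Vector signal.* Choose $\sigma=1/\Lambda$ and
$$
n=\min\Big\{M,\Big\lfloor\Big(\frac{c_1^2}{2K_0\eta\sigma}\Big)^2\Big\rfloor\Big\},\qquad 
A=\frac{2K_0\sqrt n\,\eta\sigma}{c_1},\qquad 
\varsigma=\max\Big\{\ell_0\sigma,\frac A{c_1},\sqrt{\frac{\gamma A}{c_1}}\Big\},
$$
$$
g_i=\big(2\eta\sigma U(y/\sigma),\ y_\xi/2,\ Z/2\big),
$$
$$
f(u_0,u_1,u_2)=\frac{u_0}2-c_1\zeta(u_2/\sigma)\big\langle\rho(2u_1/\sigma),u_2\big\rangle .
$$
Then $n\asymp n_0$ and (5) holds. The condition $\varepsilon\le c\kappa/\Lambda$ gives $\eta/\sigma\le c_1$. The nonlinear term of $f$ has gradient $O(c_1)$ and Hessian $O(c_1\Lambda)$, so $f$ satisfies Assumption 1. At the averaged inner solutions,
$$
u_2=\frac A{2\sqrt n}\sum_s\Theta_sw_s .
$$
Its norm is at most $K_0\eta\sigma/c_1\le\sigma$, so the cutoff in $f$ equals one.

*Common properties.* Substitution gives $F(\theta)=\eta\sigma F_0(\theta/(\gamma\sigma))$ in both constructions, which proves (6). Since $\varsigma\le\ell_0$ and $\varepsilon\le c\Delta$, we have $S\ge2$. Lemma 3(c) bounds the initial gap by $5\eta\varsigma S\le\Delta$.

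Also $\eta^2S\le\eta/\sigma\le c_1$. By Lemma 3(a), the function $\eta\sigma U(y/\sigma)$ has gradient $O(\sqrt{c_1})$ and Hessian $O(c_1)$. Hence $g_i$ satisfies Assumption 1. Only the term $Z/2$ of $G_i$ depends on $i$, and its norm is at most $A\le1$. This verifies Assumption 3.

*Size.* The scalar construction has $nS\asymp\sqrt n\,\kappa^3\Delta/\varepsilon^2\asymp\mathcal N_1$. In the vector construction, $A\asymp\sqrt n\,\varepsilon/(\kappa\Lambda)$. Therefore $nS\asymp\Delta\min\{T_1,T_2,T_3\}$, where
$$
T_1=\frac{n\Lambda\kappa}{\varepsilon},\qquad 
T_2=\frac{\sqrt n\,\Lambda\kappa^2}{\varepsilon^2},\qquad 
T_3=\frac{n^{3/4}\Lambda^{1/2}\kappa^2}{\varepsilon^{3/2}} .
$$
We have $\Delta\min\{T_2,T_3\}\asymp\mathcal N_0$. If $T_1$ is not the smallest, this construction gives $nS\asymp\mathcal N_0$.

If $T_1$ is the smallest, then $T_1\le T_2$ implies $n\le n_1$. The identity $T_3^2=T_1\sqrt n\,\kappa^3/\varepsilon^2$ and $T_1\le T_3$ then give $\mathcal N_0\lesssim\mathcal N_1$. In either case, one of the two constructions has $nS\gtrsim\mathcal N$. ∎

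### C.3 The Cost of Passing Through Rotations

Write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

**Lemma 6.** *Let $b$ be uniform on the unit sphere of $\mathbb R^{d_2}$, and let $O_1,\dots,O_N$ be Haar orthogonal matrices, all independent. A deterministic procedure runs for $T_0+N-1$ rounds. In each round it requests products of the $O_j$ and $O_j^\top$ with vectors chosen from its earlier information. It is told $b$ after round $T_0$, and finally outputs a subspace $E$.*

*If $\dim E$ and the total number of products for each $j$ are at most $H<d_2$, then*
$$
\|\Pi_EO_N\cdots O_1b\|_{L^2}\le(N+1)\sqrt{H/(d_2-H)} .
$$

*Proof.* Put $v_1=b$ and $v_{j+1}=O_jv_j$. Let $E_j$ be spanned by the inputs to $O_j$ and the outputs of $O_j^\top$ through round $T_0+j-1$. Put $E_{N+1}=E$. Since $E_1$ is independent of $b$, we have $\|\Pi_{E_1}v_1\|_{L^2}\le\sqrt{H/d_2}$.

Condition on $b$, on all matrices except $O_j$, and on the transcript through round $T_0+j-1$. This determines $v_j$, $E_j$ and the restriction of $O_j$ to $E_j$. It also determines $E_{j+1}$. Indeed, for $j<N$ the next requests and $O_{j+1}$ are known, and for $j=N$ the transcript is complete.

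Multiplying $O_j$ on the right by an orthogonal map that fixes $E_j$ pointwise leaves this transcript unchanged. So $O_j$ is conditionally uniform among the orthogonal matrices with the given restriction. In particular, $O_j(v_j-\Pi_{E_j}v_j)$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d_2-H$. It follows that
$$
\|\Pi_{E_{j+1}}v_{j+1}\|_{L^2}\le\|\Pi_{E_j}v_j\|_{L^2}+\sqrt{H/(d_2-H)} .
$$
Summing over $j$ proves the claim. ∎

### C.4 Proof of Theorem 2

Take the problem of Lemma 5. Draw all $z_{s,k}$, $b_s$ and $O_{s,k,j}$ independently and uniformly. Put $N_*=N$ for derivative calls and $N_*=0$ for sample calls, and define
$$
L_*=\lceil n(N_*+1)/8\rceil,\qquad \bar T=(S-1)L_*\gtrsim(N_*+1)\mathcal N .
$$
Fix the algorithm's random seed, and stop it if it requests more than $\bar T$ calls. Divide its calls into phases $s=2,\dots,S$ of length $L_*$.

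**A censored run.** Answer a call to group $k$ in phase $s$ after making the following changes to the formulas:

- Delete $\psi(t_j)$ from $U$ and set $\alpha_j=0$, for all $j\ge s$.
- Also set $\alpha_{s-1}=0$ if this is among the first $N_*$ calls to group $k$ in the phase.

Answers through phase $j$ do not use $b_j$. Through phase $j$, they use $z_{j,k}$ only in calls to group $k$ in that phase after its first $N_*$ calls.

Put $b_{j,k}=O_{j,k,N}\cdots O_{j,k,1}b_j$. In the last term of (4), the matrices $O_{j,k,1},\dots,O_{j,k,N}$ enter only through $\alpha_j$, whose argument is
$$
a_j=\big(\langle b_{j,k},y'_j\rangle-\tfrac12\|y'_j\|\big)/\sigma .
$$
While $\alpha_j$ is censored, a derivative call to group $k$ can therefore be answered with at most $2(m+1)$ products with each of these matrices or its transpose. Calls to other groups do not use them.

**Three unlikely events.** Say that $v$ *sees* a unit vector $e$ if $|\langle e,v\rangle|>\|v\|/3$. The blocks $\xi_{j,k}$ and $x_j$ of a call are those of $y$ for a derivative call, and those of $\theta$ for a sample call. Consider the following events in the censored run.

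1. The block $x_j$ of a call in a phase at most $j$ sees $b_j$, or the block $x_S$ of the output sees $b_S$.
2. The block $\xi_{j,k}$ of a call in a phase at most $j$ sees $z_{j,k}$, before $N_*+1$ calls to group $k$ have been answered in phase $j$.
3. The block $y'_j$ of a derivative call to group $k$ sees $b_{j,k}$, while $\alpha_j$ is censored in that call.

In the first two events, the query is chosen without using the vector in question. Markov's inequality and a union bound give probabilities at most $9(\bar T+1)S/d_2$ and $9\bar TSn/d_1$.

For the third event, fix $(j,k)$ and condition on everything except $b_j$ and $O_{j,k,1},\dots,O_{j,k,N}$. Follow the run until it submits its $N$th call to group $k$ in phase $j+1$, or until that phase or the run ends. Treat each answered call to group $k$ as one round, and disclose $b_j$ at the start of phase $j+1$.

After padding with idle rounds, this is a procedure as in Lemma 6, with $T_0=\bar T$ and $H=2(m+1)(\bar T+N)$. Let $E$ be spanned by the submitted blocks $y'_j$. The third event for $(j,k)$ implies $\|\Pi_Eb_{j,k}\|>1/3$. Its total probability is therefore at most
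$$
9Sn(N+1)^2H/(d_2-H).
$$
The output dimension $m\le1+2Snd_1$ does not depend on $d_2$. Choosing first $d_1$ and then $d_2$ large makes the union of the three events have probability at most $1/4$.

**The censored run is the true run.** Suppose none of the events occurs. Before any call in phase $s$, fewer than $n/8$ groups have received $N_*+1$ answers in that phase. For $j\ge s$, the Cauchy–Schwarz inequality gives
$$
\langle w_j,\xi\rangle\le\sqrt{\tfrac18+\tfrac19}\,\|\xi\|\le\tfrac12\|\xi\| .
$$
So $\beta_j$ vanishes near the query. Since $x_j$ does not see $b_j$, we have $t_j<0$, and $\psi(t_j)$ also vanishes nearby. Each censored $\alpha_j$ has $a_j\le0$ and likewise vanishes nearby.

All values and derivatives in the censored answer thus equal the true ones. By induction on the calls, the two runs coincide. If the algorithm halts, its output has $a_S\le0$. Lemma 3(d) and (6) then give $\|\nabla F(\hat\theta)\|\ge2\varepsilon$.

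**Conclusion.** Suppose the expected cost is at most $\bar T/4$ on every problem. Then the algorithm halts within $\bar T$ calls with probability at least $3/4$. Over the problem and the seed, $\|\nabla F(\hat\theta)\|\ge2\varepsilon$ with probability at least $1/2$. Some fixed problem therefore has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\varepsilon^2$, a contradiction. Since $N+1\gtrsim\sqrt\kappa$, both lower bounds follow. ∎

### C.5 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, take the scalar construction with $\kappa=80$ and gap $\min\{\Delta,1\}$, and let $G_i$ be its component functions. Form a new problem with
$$
g_i(\theta,\delta)=\frac{G_i(\theta)}{12\cdot80^3},\qquad h_i(\theta,\delta)=\frac12\|\delta\|^2,\qquad f(u)=u .
$$
By Proposition 1(b), it satisfies Assumptions 1–3 for every $\kappa,\Lambda\ge1$. Its inner solutions are zero, and its variance bound holds for arbitrary inner arguments. A derivative call to this problem can be simulated by one sample call to the original. Applying Section C.4 with $\varepsilon$ rescaled by a constant gives $\Omega(\min\{\sqrt M\varepsilon^{-2},\varepsilon^{-3}\})$ calls. ∎
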